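# Recommending Links for All Seed Sets at Once: Polylogarithmically Longer Lists Suffice in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender can raise the social influence of a chosen group of users. Corò, D'Angelo and Velaj asked for a recommender that balances influence among all users. This seems to require a compromise: content travels along chains of recommended links, and different users benefit from different chains.

We show that, in the Linear Threshold Model, longer recommendation lists remove the need for a compromise. Each user has a budget of new outgoing links. Candidate links and weights are arbitrary, provided that the existing and candidate edges entering each node have total weight at most one. We give a randomized polynomial-time algorithm that exceeds each budget by a factor $O(\epsilon^{-1}\log^2 n)$, where $n$ is the number of users, and returns a single set of links. This set gives each of the $2^n$ seed sets a $1-\epsilon$ fraction of the influence it would have if all the original budgets were spent for its benefit alone. A factor $\Omega(\log\log n)$ is necessary, even to give individual users a constant fraction. In the Independent Cascade Model the statement is false: some user may lose a polynomial factor even if the lists are longer by a small power of $n$.

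## 1 Introduction

The links suggested by a social platform help decide whose content is seen. Recommenders based on similarity tend to favor accounts that are already prominent [Su *et al.*, 2016; Stoica *et al.*, 2018]. Corò et al. [2019] proposed to measure popularity by social influence, the expected number of people reached by a user's content, and to choose links that increase the influence of a target group. They left open the design of a recommender that balances influence among users.

The problem changes when everybody receives recommendations. The value of a link from $x$ to $y$ depends on the links given to $y$, to the followers of $y$, and so on. It also depends on who started the cascade, since the audience of $y$ may have been reached already. Each user therefore has her own preferred recommendation for the whole network, and so does each group. The usual response is to select a welfare function and trade these interests against each other.

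In this paper we ask for one recommendation that is nearly as good for every group as the recommendation that this group would have dictated. Under the Linear Threshold Model, with a budget on the outgoing links of each user, we prove that it exists and can be computed efficiently if the lists may be polylogarithmically longer.

### 1.1 Related Work

We consider the *Independent Cascade Model* (ICM) and the *Linear Threshold Model* (LTM) [Kempe *et al.*, 2015]. In *Influence Maximization with Augmentation* (IMA), all new links leave one given seed set. D'Angelo et al. [2019] obtain a $1-1/e-\epsilon$ approximation under ICM, and Chen et al. [2024] give a faster algorithm. Corò et al. [2019] obtain the same factor under LTM. Their journal version shows that the objective is modular, which yields $1-\epsilon$ [Corò *et al.*, 2021]. In IMA, no path needs more than one new link.

Submodularity is lost when links may be added anywhere. Under ICM, Castiglioni et al. [2020] rule out constant approximations unless P = NP. Under LTM, the objective is supermodular [Khalil *et al.*, 2014]. Chaoji et al. [2012] study per-user budgets and prove a guarantee for a restricted diffusion model in which a path contains at most one new link.

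Several papers add links to improve fairness. Swift et al. [2022] equalize the exposure of groups to fixed seeds. Becker et al. [2023] let the seeds react to the new links, and mainly give hardness results and heuristics. Bashardoust et al. [2023] maximize the smallest probability that one user reaches another, and Bhaskara et al. [2024] give bicriteria algorithms for this objective in undirected graphs with a uniform edge probability. Each of these works fixes one fairness criterion in advance.

For PageRank, link selection can be treated as a Markov decision problem [Fercoq *et al.*, 2013; Csáji *et al.*, 2014], in which one policy is optimal from all states. Influence under LTM is instead a sum over self-avoiding walks [Chen *et al.*, 2010; Goyal *et al.*, 2011], and Section 4 shows that no such policy need exist. Our analysis borrows the hybrid comparison of two policies from Kakade and Langford [2002], and the weight formula for loop-erased walks [Lawler and Limic, 2010]. Our ICM counterexample uses the induced matchings of Alon et al. [2012]. Graphs with large induced matchings were used for lower bounds on matching sparsifiers by Goel et al. [2012].

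**Our Contribution** We keep the assumption of Corò et al. [2019] that the existing and candidate edges entering a node have total weight at most one.

- Under LTM, we compute lists that are $O(\epsilon^{-1}\log^2 n)$ times longer than the budgets and give every seed set a $1-\epsilon$ fraction of its own optimum (Theorem 2). The same links nearly match the best minimum influence, Nash welfare and Lorenz sums attainable within the budgets (Corollary 1). This is a bicriteria answer to the balancing question for per-user budgets.
- Under LTM, lists that are longer by any fixed constant can leave a single user with a polynomially small fraction of her optimum (Theorem 3).
- Under ICM, this can happen even with lists that are $n^{\eta}$ times longer, for a constant $\eta>0$, and on acyclic graphs (Theorem 4).

## 2 Notation and Problem Statement

We first recall the two diffusion models and then define universal recommendations.

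### 2.1 Information Diffusion Models

Let $G=(V,E,w)$ be a directed graph with $n$ nodes and edge weights in $(0,1]$. An edge $(x,y)$ means that $x$ can influence $y$. We use the live-edge description of the two models [Kempe *et al.*, 2015].

- **ICM.** Each edge $e$ is live independently with probability $w_e$.
- **LTM.** Each node $y$ independently makes at most one incoming edge live, choosing $(x,y)$ with probability $w_{xy}$.

The *influence* of a seed set is the expected number of nodes reachable from it by live edges, seeds included.

### 2.2 Problem Statement

We are given a set $C$ of weighted *candidate links*, disjoint from $E$, such that

$$\sum_{x:(x,y)\in E\cup C} w_{xy}\le 1\qquad\text{for every }y\in V. \tag{1}$$

For $S\subseteq C$, let $G(S)=(V,E\cup S,w)$, and let $\sigma(A,S)$ be the influence of $A$ in $G(S)$. We write $\sigma(u,S)$ when $A=\{u\}$. The *list* of $x$, denoted $S[x]$, is the set of links of $S$ that leave $x$.

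Each user $x$ has an integer budget $b_x\ge1$. A set $S\subseteq C$ is *$k$-feasible* if $|S[x]|\le kb_x$ for all $x$. The best influence that $A$ can obtain within the budgets is

$$\mathrm{OPT}(A)=\max\{\sigma(A,T): T\text{ is 1-feasible}\}.$$

In this benchmark $A$ chooses the lists of all users, not only those of its members.

**Definition 1.** A set $S$ is *$(\alpha,k)$-universal* if it is $k$-feasible and $\sigma(A,S)\ge\alpha\,\mathrm{OPT}(A)$ for every $A\subseteq V$.

## 3 Universal Recommendations under LTM

In this section we first bound the weight of the walks obtained by joining two simple walks. We then prove that two local conditions on the lists imply universality, and we give an algorithm that enforces them.

### 3.1 Joining Simple Walks

All our walks move against the direction of influence. A *step* along an edge $(x,y)\in E\cup C$ goes from $y$ to $x$. The weight $w(U)$ of a walk $U$ is the product of the weights of its steps, and a walk with no steps has weight one. The weight of a set of walks is the sum of their weights.

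A walk is *simple* if it repeats no node. An *$A$-path* is a simple walk whose last node is its only node in $A$. A set of walks is *prefix-free* if none of them is a proper prefix of another. We use two observations.

1. The total weight of the $A$-paths in $G(S)$ is $\sigma(A,S)$. Indeed, a node is reached from $A$ exactly when its chain of live incoming edges begins with an $A$-path. In particular, $\sigma(y,S)$ is the weight of the simple walks in $G(S)$ that end at $y$. Also, $\sigma(A,S)$ is nondecreasing in $S$.
2. In a prefix-free set, the walks that begin with a given walk $U$ have total weight at most $w(U)$. By (1), weights are transition probabilities of a Markov chain with killing, and these walks describe disjoint events. Hence every prefix-free set has weight at most $n$.

Fix $A\neq\emptyset$. A *join* is a triple $(Q,e,P)$, where $e=(x,y)$ is an edge, $Q$ is a simple walk ending at $y$, and $P$ is an $A$-path starting at $x$. Its weight is that of the concatenation $QeP$. Its *shortcut* is the following $A$-path.

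- (a) If $Q$ meets $A$, it is the part of $Q$ up to its first node in $A$.
- (b) If $Q$ meets neither $A$ nor $P$, it is $QeP$.
- (c) Otherwise, it follows $Q$ up to the first node of $Q$ that lies on $P$, and then follows $P$.

**Lemma 1.** *Let $\mathcal W$ be a set of joins with distinct concatenations, and suppose that the concatenations of type (a) are prefix-free. Let $\mathcal R$ be a set of $A$-paths that contains all their shortcuts and has $w(\mathcal R)\ge1$. Then*

$$w(\mathcal W)\le(2+\ln n)\,w(\mathcal R).$$

*Proof.* A join of type (a) begins with its shortcut, so these joins have weight at most $w(\mathcal R)$ by observation 2. The joins of type (b) are distinct members of $\mathcal R$ and also have weight at most $w(\mathcal R)$.

For type (c), consider an $A$-path $R=(v_0,\dots,v_\ell)$ and an index $i<\ell$. An *$i$-loop* is a walk of positive length that starts at $v_i$, ends at its first return to $v_i$, and avoids $A\cup\{v_0,\dots,v_{i-1}\}$. Let $r_i(R)$ be the weight of all $i$-loops, and let $r(R)=\sum_{i<\ell}r_i(R)$.

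Take a join of type (c) with shortcut $R$, and let $v_i$ be the first node of $Q$ on $P$. The shortcut omits the walk that follows $Q$ from $v_i$, takes $e$, and follows $P$ back to $v_i$. This is an $i$-loop, because $Q$ and $P$ are simple, $Q$ avoids $A$, $P$ meets $A$ only at its end, and $P$ avoids $v_0,\dots,v_{i-1}$. The concatenation is determined by $R$, $i$ and this loop. Thus the joins of type (c) have weight at most $\sum_{R\in\mathcal R}w(R)r(R)$.

To bound this sum, insert any finite sequence of $i$-loops at each node $v_i$, $i<\ell$, of a path $R\in\mathcal R$. The resulting walk determines $R$ and the inserted loops: the loops at $v_0$ end with the last visit to $v_0$, the next node is $v_1$, and so on. All resulting walks end at their first visit to $A$, so they are prefix-free. Therefore

$$\sum_{R\in\mathcal R}w(R)\,e^{r(R)}\le\sum_{R\in\mathcal R}w(R)\prod_{i}\sum_{h\ge0}r_i(R)^h\le n .$$

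By Jensen's inequality,

$$\sum_{R\in\mathcal R}w(R)r(R)\le w(\mathcal R)\ln\frac{n}{w(\mathcal R)}\le w(\mathcal R)\ln n .$$

Adding the three types proves the lemma. □

### 3.2 A Local Condition for Universality

For $\epsilon\in(0,1)$, let

$$K=\lceil 24(2+\ln n)/\epsilon\rceil,\qquad L=\lfloor\log_2 n\rfloor+1 .$$

Consider link sets $S_0\subseteq S_1\subseteq\dots\subseteq S_L\subseteq C$. The *score* of a link $e=(x,y)$ in round $i$ is $s_i(e)=w_e\,\sigma(y,S_i)$. The score of a set of links is the sum of their scores. We require two properties of every user $x$.

- **(P1)** For $i\le L$ and $e\in C[x]\setminus S_i$, at least $Kb_x$ links $f\in S_i[x]$ have $s_i(f)\ge s_i(e)/4$.
- **(P2)** For $i<L$ and $e\in C[x]\setminus S_{i+1}$, at least $Kb_x$ links $f\in S_{i+1}[x]\setminus S_i$ have $s_i(f)\ge s_i(e)/4$.

Neither property refers to a seed set. The first compares a missing link with the links already present. The second compares it with links added in a single round, whose scores count disjoint events.

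**Theorem 1.** *Under LTM, if (1), (P1) and (P2) hold, then $\sigma(A,S_L)\ge(1-\epsilon)\,\mathrm{OPT}(A)$ for every $A\subseteq V$.*

*Proof.* Fix $A\ne\emptyset$ and a 1-feasible set $T$, and let $\lambda=4(2+\ln n)/K\le\epsilon/6$. For every user $x$ we have

$$s_i(T[x]\setminus S_i)\le\frac4K\,s_i(S_i[x]\setminus T)\qquad(i\le L), \tag{2}$$

$$s_i(T[x]\setminus S_{i+1})\le\frac4K\,s_i(S_{i+1}[x]\setminus S_i)\qquad(i<L). \tag{3}$$

For (2), suppose that $T[x]\setminus S_i$ has $t\ge1$ links, and apply (P1) to the one of highest score. At most $b_x-t$ of the links provided by (P1) lie in $T$. At least $Kb_x-(b_x-t)\ge Kt$ of them remain, which gives (2). Inequality (3) follows from (P2) and $|T[x]|\le b_x$.

*Hybrid paths.* Let $\mathcal H_i$ be the set of $A$-paths that consist of a walk in $G(S_i)$ followed by a walk in $G(T)$. Either part may have no steps. With $H_i=w(\mathcal H_i)$, we have

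$$1\le\sigma(A,T)\le H_0\le\dots\le H_L\le n .$$

Choose $j$ that maximizes $2^{-j}H_j$. Then

$$H_i\le2^{i-j}H_j\ \text{ for all }i,\qquad 2^j\le H_j\le n<2^L . \tag{4}$$

In particular $j<L$. We will show that the paths of $\mathcal H_j$ that do not lie in $G(S_L)$ have weight at most $\epsilon H_j$.

*Walks that need a new link in every round.* The *$i$-exit* of a walk is its first step outside $G(S_i)$. For $j\le i\le L$ and $e\in T\setminus S_i$, let $\mathcal M_i(e)$ be the set of simple walks such that:

- the last step is $e$, and it is the $i$-exit;
- the $j$-exit and all later steps lie in $G(T)$;
- for each $h$ with $j\le h<i$, the $h$-exit belongs to $S_{h+1}$.

We claim that

$$w(\mathcal M_i(e))\le\lambda^{i-j}s_i(e). \tag{5}$$

For $i=j$ this follows from observation 1. Assume (5) for some $i<L$, and let $e'=(x',y')\in T\setminus S_{i+1}$.

The $i$-exit of a walk in $\mathcal M_{i+1}(e')$ is a link $e\in T[x]\setminus S_i$ for some $x$. It belongs to $S_{i+1}$, so it precedes the last step. The walk thus consists of a member of $\mathcal M_i(e)$, a simple walk from $x$ to $y'$ in $G(T\cap S_{i+1})$, and the step $e'$. Let $Z(x)$ be the weight of all simple walks from $x$ to $y'$ in $G(T\cap S_{i+1})$. By induction and (2),

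$$
\begin{aligned}
w(\mathcal M_{i+1}(e'))&\le w_{e'}\,\lambda^{i-j}\sum_x s_i(T[x]\setminus S_i)\,Z(x)\\
&\le w_{e'}\,\lambda^{i-j}\,\frac4K\sum_x s_i(S_i[x]\setminus T)\,Z(x).
\end{aligned}
$$

The last sum is the weight of the joins $(Q,f,P)$ in which $Q$ lies in $G(S_i)$, $f\in S_i\setminus T$, and $P$ is a $\{y'\}$-path in $G(T\cap S_{i+1})$. We check the hypotheses of Lemma 1 for the seed set $\{y'\}$.

The concatenations are distinct, because $f$ is their last step outside $G(T)$. Those of type (a) end at their second visit to $y'$, so they are prefix-free. All shortcuts are $\{y'\}$-paths in $G(S_{i+1})$, and these paths have total weight $\sigma(y',S_{i+1})\ge1$.

The sum is therefore at most $(2+\ln n)\,\sigma(y',S_{i+1})$. This gives $w(\mathcal M_{i+1}(e'))\le\lambda^{i+1-j}s_{i+1}(e')$ and proves (5).

*The missing paths.* Take a path of $\mathcal H_j$ that does not lie in $G(S_L)$. It has an $i$-exit for every $i\in\{j,\dots,L\}$, and it lies in $G(T)$ from its $j$-exit on. Define its *index* as the least $i\in\{j,\dots,L-1\}$ whose $i$-exit is not in $S_{i+1}$. If there is no such $i$, its index is $L$.

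A path of index $i$ with $i$-exit $e=(x,y)$ consists of a member of $\mathcal M_i(e)$ followed by an $A$-path from $x$ in $G(T)$. Let $\tau(x)\le1$ be the weight of all $A$-paths from $x$ in $G(T)$. By (5) and (3), the paths of index $i<L$ have weight at most

$$\lambda^{i-j}\sum_x s_i(T[x]\setminus S_{i+1})\,\tau(x)\le\lambda^{i-j}\,\frac4K\sum_x s_i(S_{i+1}[x]\setminus S_i)\,\tau(x).$$

The last sum is the weight of the joins $(Q,f,P)$ in which $Q$ lies in $G(S_i)$, $f\in S_{i+1}\setminus S_i$, and $P$ is an $A$-path in $G(T)$. Here $f$ is the $i$-exit of the concatenation, which ends at its first visit to $A$ after that step. The concatenations are thus distinct and prefix-free. Their shortcuts belong to $\mathcal H_{i+1}$. By Lemma 1 and (4), the paths of index $i$ have weight at most

$$\lambda^{i+1-j}H_{i+1}\le(2\lambda)^{i+1-j}H_j .$$

By (5), the paths of index $L$ have weight at most $\lambda^{L-j}s_L(T\setminus S_L)$. The score $s_L(T\setminus S_L)$ is the weight of a set of walks that end with their $L$-exit. This set is prefix-free, so the score is at most $n$. By (4), $n\le2^{L-j}H_j$. Hence these paths have weight at most $(2\lambda)^{L-j}H_j\le2\lambda H_j$.

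Summing over the indices and using $2\lambda\le\epsilon/3$, we obtain

$$H_j-\sigma(A,S_L)\le\Big(\frac{2\lambda}{1-2\lambda}+2\lambda\Big)H_j\le\epsilon H_j .$$

Since $H_j\ge\sigma(A,T)$, the theorem follows. □

### 3.3 The Algorithm

Algorithm 1 maintains a link set $S$ and an estimate $\varphi(y)$ of the influence of each user. The estimated score of $e=(x,y)$ is $\tilde s(e)=w_e\varphi(y)$. If $x$ has candidates outside $S$, we denote by $\theta_x$ the $(Kb_x)$-th largest estimated score in $S[x]$. Whenever fewer links are available than requested, the algorithm takes all of them.

**Algorithm 1** Universal link recommendation.

```
Require: graph G; candidates C; budgets b; accuracy ε
 1: S := union over all x of the K·b_x heaviest links of C[x]
 2: φ(y) := 1 for all y
 3: for i = 0, 1, ..., L do
 4:     repeat
 5:         for all y, compute an estimate in [σ(y,S)/2, σ(y,S)]
            and set φ(y) := max(φ(y), estimate)
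 6:         if some e in C[x] \ S has estimated score > 2·θ_x
            then add one such link to S
 7:     until line 6 adds no link
 8:     S_i := S
 9:     if i < L then, for every x, add to S the K·b_x links
            of C[x] \ S with the largest estimated scores
10: return S
```

**Theorem 2.** *Under LTM and condition (1), for all $\epsilon,\delta\in(0,1)$, Algorithm 1 returns a $\big(1-\epsilon,\,O(\epsilon^{-1}\log^2n)\big)$-universal set with probability at least $1-\delta$. Its running time is polynomial in the input size and $\log(1/\delta)$.*

*Proof.* We implement line 5 by averaging the number of nodes reached from $y$ over $O(n\log(n/\delta))$ fresh live-edge graphs, and multiplying the average by $3/4$. Each sample lies in $[1,n]$. Line 5 runs at most $|C|+L+1$ times. By the Chernoff bound, with probability at least $1-\delta$ all averages are within a factor $1\pm1/3$ of their means. Assume this event. As influence is nondecreasing in $S$, after line 5 we always have

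$$\sigma(y,S)/2\le\varphi(y)\le\sigma(y,S).$$

At line 8, every $e\in C[x]\setminus S_i$ has $s_i(e)\le2\tilde s(e)\le4\theta_x$, while $Kb_x$ links of $S_i[x]$ have score at least $\theta_x$. This is (P1). If $e\in C[x]\setminus S_{i+1}$, then line 9 added $Kb_x$ links $f$ with $s_i(f)\ge\tilde s(f)\ge\tilde s(e)\ge s_i(e)/2$. This is (P2). Theorem 1 now gives the factor $1-\epsilon$.

It remains to bound the list of a user $x$ with more than $Kb_x$ candidates. Let $\omega$ be the smallest weight chosen for $x$ in line 1. Initially $\theta_x=\omega$, and the links not chosen in line 1 always have estimated score at most $n\omega$. Estimated scores never decrease. Hence $\theta_x$ never decreases, and it at least doubles with every $Kb_x$ links that line 6 adds to $S[x]$. Since $2^L>n$, line 6 adds at most $LKb_x$ links for $x$ in the whole execution. Lines 1 and 9 add at most $(L+1)Kb_x$. The output is therefore $(2L+1)K$-feasible.

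Finally, let $m=|E|+|C|$. A live-edge graph has in-degrees at most one, so we can sample it and count the nodes reached from every user in time $O(n+m)$. The total time is $O\big((|C|+\log n)\,n\,(n+m)\log(n/\delta)\big)$. □

Let $\boldsymbol\sigma(S)$ be the vector $(\sigma(A,S))_{A\subseteq V}$. Theorem 2 states that $\boldsymbol\sigma(S)\ge(1-\epsilon)\boldsymbol\sigma(T)$ in every coordinate, for every 1-feasible $T$. This has the following consequence for balancing.

**Corollary 1.** *In the setting of Theorem 2, with probability at least $1-\delta$ the output $S$ satisfies*

$$W(\boldsymbol\sigma(S))\ge(1-\epsilon)\max_{T\text{ 1-feasible}}W(\boldsymbol\sigma(T))$$

*simultaneously for all nondecreasing functions $W$ such that $W(cz)\ge cW(z)$ for $c\in[0,1]$.*

Examples are the minimum influence over users or over any family of groups, the geometric mean of the influences, and the sum of the $h$ smallest influences for each $h$. Another is the largest influence of a seed set of a given size, chosen after the links have been added.

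## 4 Lower Bounds on the Length of the Lists

The dependence on $1/\epsilon$ in Theorem 2 cannot be removed. Take a graph without edges in which one user $x$ has budget 1 and $k+1$ candidate links of weight 1. Given a list of $k$ links, let $A$ consist of $x$ and their endpoints. Its influence is $k+1$, whereas $\mathrm{OPT}(A)=k+2$.

The next theorem shows that the lists must also grow with $n$, regardless of running time.

**Theorem 3.** *For all integers $k\ge1$ and $n\ge2^{8(k+1)}$, there is an LTM instance with $n$ nodes and unit budgets, satisfying (1), in which every $k$-feasible set $S$ leaves some user $u$ with*

$$\sigma(u,S)\le2n^{-\eta_k}\,\mathrm{OPT}(\{u\}),\qquad\text{where }\eta_k=2^{-O(k)}.$$

*Hence, for any constant $\alpha>0$, guaranteeing an $(\alpha,k)$-universal set requires $k=\Omega(\log\log n)$.*

*Proof.* Let $M=k+1$ and $\gamma=9^{-M}/(4M)$. We build a gadget with an entry $z$, inner nodes $x_0,\dots,x_M$ and $y_1,\dots,y_M$, and terminals $t_1,\dots,t_M$. We list its steps, so the edges point the other way. For each $i=1,\dots,M$ there are:

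- a step from $z$ to $x_i$ of weight $1/M$;
- steps from $x_{i-1}$ to $x_i$ and to $t_i$, each of weight $1/3$;
- a step from $x_i$ to $y_i$ of weight $3^{-i}$;
- a step from $y_i$ to $x_0$ of weight 1, along the candidate link $e_i=(x_0,y_i)$.

All other steps use existing edges. Condition (1) holds.

Consider the simple walks from $z$ to $t_j$. Let $c_j$ be the weight of those that use no candidate link. Any other such walk uses exactly one link $e_i$. It visits $z,x_h,\dots,x_i,y_i,x_0,\dots,x_{j-1},t_j$, where $j\le h\le i$ because it is simple. The walks through $e_i$ therefore have weight

$$g_{ij}=\frac{3^{-i-j}}{M}\sum_{h=j}^{i}3^{h-i},$$

which is zero for $i<j$. We have $g_{jj}=9^{-j}/M\ge4\gamma$ and

$$\sum_{i\ne j}g_{ij}\le\frac32\cdot\frac{3^{-j}}{M}\sum_{i>j}3^{-i}=\frac34\,g_{jj}.$$

With the single link $e_j$, the weight from $z$ to $t_j$ is $\pi_j=c_j+g_{jj}\in[4\gamma,1]$. With any list that omits $e_j$, it is at most $\pi_j-\gamma\le(1-\gamma)\pi_j$.

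Arrange gadgets in a complete $M$-ary tree with $d=\lfloor(\log_2n)/(8M)\rfloor$ levels, identifying each terminal above the last level with the entry of a child gadget. The tree has $n_0\le4M^{d+1}$ nodes. Add $N=n_0\gamma^{-d}$ nodes, each with a step of weight 1 to the entry of the root. Since

$$n_0+N\le8M(4M^29^M)^d\le2^{8Md}\le n,$$

we can complete the instance with isolated nodes.

A $k$-feasible set $S$ omits some link $e_j$ in every gadget. Starting at the root, repeatedly move to the terminal $t_j$ of an omitted link, and let $u$ be the last terminal reached. Let $\Pi\ge(4\gamma)^d$ be the product of the $d$ corresponding values $\pi_j$.

Choosing the omitted links gives $\mathrm{OPT}(\{u\})\ge N\Pi$. Since $n_0\le(1-\gamma)^dN\Pi$, we also have

$$\sigma(u,S)\le n_0+(1-\gamma)^dN\Pi\le2e^{-\gamma d}N\Pi .$$

As $d\ge(\ln n)/(16M)$, the bound holds with $\eta_k=\gamma/(16M)$. If $k\le c\log\log n$ for a small constant $c$, then $n^{-\eta_k}$ tends to zero. □

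## 5 Universal Recommendations under ICM

In this section we show that Theorem 2 depends on the diffusion model, and not only on condition (1).

**Theorem 4.** *There is a constant $\eta>0$ for which the following holds. For infinitely many $n$, there is an acyclic ICM instance with $n$ nodes and unit budgets, satisfying (1), in which every $n^\eta$-feasible set $S$ leaves some user $u$ with $\sigma(u,S)\le n^{-\eta}\,\mathrm{OPT}(\{u\})$.*

*Proof.* We first build a gadget in which one active input is worth a constant fraction of all its inputs together.

*The gadget.* It has $D$ inputs and layers $0,\dots,D$, each with $B=2D^2$ nodes. Each input has edges of weight 1 to its own block of $2D$ nodes in layer 0. Every node of layer $t<D$ has an edge of weight $1/B$ to every node of layer $t+1$.

Let $Z_t$ be the number of active nodes in layer $t$. Given $Z_t=z$, the variable $Z_{t+1}$ is binomial with mean $f(z)=B(1-(1-1/B)^z)$. The Bonferroni inequalities give

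$$z-\frac{z^2}{2B}\le f(z)\le z-\frac{z(z-1)}{3B}\qquad(z=0,1,\dots,B).$$

With one active input, $Z_0=2D$ and $\mathbf E Z_{t+1}^2\le\mathbf EZ_t^2+\mathbf EZ_t$. Hence $\mathbf EZ_t^2\le6D^2$ for $t\le D$, and

$$\mathbf EZ_D\ge2D-D\cdot\frac{6D^2}{2B}=\frac D2 .$$

With any set of active inputs, the means $\mu_t=\mathbf EZ_t$ are nonincreasing. While $\mu_t\ge2$, Jensen's inequality gives $\mu_{t+1}\le\mu_t-\mu_t^2/(6B)$, and so $1/\mu_{t+1}\ge1/\mu_t+1/(6B)$. Thus $\mu_D\le6B/D=12D$. For every nonempty set of active inputs we conclude that

$$D/2\le\mathbf EZ_D\le12D. \tag{6}$$

*The induced matchings.* We follow the coding construction of Alon et al. [2012]. Let $r$ be a large multiple of 12. By the Gilbert–Varshamov bound, there is a binary linear code of length $r$ with minimum distance at least $r/4$ and $M=2^{r/6}$ codewords.

Two strings $p,q\in\{1,\dots,256\}^r$ are *opposite* if they differ in every coordinate, and *close* if they agree in at least $r/4$ coordinates. Each string has $D=255^r$ opposite strings and at most $2^r256^{3r/4}=128^r$ close ones.

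A codeword acts on an ordered opposite pair $(p,q)$ by swapping $p_i$ and $q_i$ on its support. Every orbit has $M$ pairs. If $(p,q)$ and $(p',q')$ are distinct pairs of one orbit, then $p$ and $q'$ agree on the support of a nonzero codeword, so they are close. In particular, $p\ne p'$.

*The instance.* Create a user $u_p$ for each string $p$ and a *hub* node for each orbit. For each string $q$, create a gadget whose inputs are indexed by the opposite pairs $(p,q)$. For every opposite pair $(p,q)$, add:

- an edge of weight $1/M$ from $u_p$ to the hub of its orbit;
- a candidate link of weight 1 from that hub to the input $(p,q)$.

Let $N$ be the number of nodes created so far. Give each node in the last layer of a gadget $N$ private followers, through edges of weight 1. The graph is acyclic, condition (1) holds, and $n=2^{\Theta(r)}$.

The $D$ opposite pairs with first string $p$ lie in different orbits. Their links form a 1-feasible set, under which $u_p$ activates an input of each of $D$ gadgets with probability $1/M$. By (6),

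$$\mathrm{OPT}(\{u_p\})\ge\frac{D^2N}{2M}.$$

Now let $S$ be $k$-feasible. It contains at most a $k/M$ fraction of the candidate links. So there is a string $p$ such that at most $Dk/M$ of the pairs $(p,q)$ have their link in $S$. Every other link of $S$ that leaves a hub adjacent to $u_p$ enters the gadget of a string close to $p$. The expected number of gadgets in which $u_p$ activates an input is therefore at most $128^r+Dk/M^2$. By (6),

$$\frac{\sigma(u_p,S)}{\mathrm{OPT}(\{u_p\})}\le\frac{N+12DN(128^r+Dk/M^2)}{D^2N/(2M)}=\frac{2M}{D^2}+24M\Big(\frac{128}{255}\Big)^r+\frac{24k}{M}.$$

For $k\le2^{r/12}$ this is $O(2^{-r/12})$. Since $n=2^{\Theta(r)}$, the theorem follows for a small enough $\eta$. □

## 6 Conclusions and Future Work

Under LTM with condition (1) and budgets on outgoing links, a recommender with polylogarithmically longer lists does not have to choose among users or groups. A rule that looks only at the influence of individual users gives every seed set nearly all that it could obtain within the original budgets. Under ICM, the conflict between users survives such lists.

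The optimal overhead for fixed $\epsilon$ remains open, between $\Omega(\log\log n)$ and $O(\log^2n)$. We have not optimized the constants or tested the algorithm on real networks. Our guarantee does not cover a single global budget or limits on incoming recommendations, where users compete for the same resource. Nor does it cover objectives that reward lowering a user's influence. It would be interesting to know which simultaneous guarantees are possible in those settings.
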